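# Phase retrieval of one-dimensional spike trains without a bound on the number of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almost every linear combination $f$ of $N\ge3$ spikes is known to be determined by its Fourier intensity among all finite spike trains. We ask whether this remains true if the second signal may have countably many spikes with summable coefficients in a bounded interval. For almost every $f$, we find all such signals. Up to trivial ambiguities, their number is a power of two or countably infinite, and it can be read off from explicit inequalities for the parameters of $f$. Three spikes almost always admit infinitely many solutions. For five or more spikes, uniqueness and non-uniqueness both occur on sets of positive measure. We also obtain an instability estimate, a sharp threshold for the absolute convergence of the minimum-phase solution, and an extension to splines.

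## 1 Introduction

A compactly supported signal on the line is in general far from being determined by its Fourier intensity, since non-real zeros of its Fourier transform can be replaced by their conjugates [Wal63, Hof64]. Sparsity is a standard remedy. Beinert and Plonka [BP17] showed by Prony's method that almost every signal

$$f=\sum_{j=1}^N c_j\,\delta(\cdot-T_j),\qquad T_1<\dots<T_N,\quad c_j\in\mathbb C\setminus\{0\},\tag{1.1}$$

can be recovered from $|\widehat f|$, and they extended this to splines with free knots. Their algorithm takes an upper bound $L$ for the number of spikes as input. Is such a finiteness assumption only a requirement of the method, or does uniqueness itself depend on it?

**Contribution of this paper.** We compare $f$ with all signals in the class

$$\mathcal M=\Big\{g=\sum_{t\in S}\gamma_t\,\delta(\cdot-t):\ S\subset\mathbb R\text{ bounded and countable},\ \|g\|:=\sum_{t\in S}|\gamma_t|<\infty\Big\}.$$

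This is the off-grid analogue of passing from sparse to compressible vectors. For $N\ge3$ and almost every $f$, we describe all $g\in\mathcal M$ with $|\widehat g|=|\widehat f|$ on $\mathbb R$ (Theorem 3.4) and count them (Theorem 3.6).

The answer is expressed by the weights $r_j(y)=|c_j|e^{yT_j}$, $y\in\mathbb R$. For $N\ge5$, almost every $f$ is the only solution, up to trivial ambiguities, if and only if

$$\begin{aligned}r_j(y)&\le\sum_{k\ne j}r_k(y)&&\text{for all }1<j<N\text{ and all }y,\text{ and}\\ r_1(y)+r_N(y)&\le\sum_{1<k<N}r_k(y)&&\text{for at least one }y.\end{aligned}\tag{1.2}$$

For $N=4$, one needs in addition that $|c_1|$ or $|c_4|$ exceeds the sum of the other three moduli. For $N=3$, uniqueness fails almost everywhere.

A failure of (1.2) also affects finite signals. There are then signals with at most $L$ spikes that converge to a wrong solution, although their intensities differ from $|\widehat f|$ by at most $C\exp(-cL^{1/(N-2)})$ on the whole line.

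**Related work on sparse phase retrieval and spectral factorization.** The uniqueness theorems in [RCLV13, BP17, BR23] concern finite spike trains, and those in [XX26] concern finite unions of intervals. In the finite setting, ambiguities come from factorizations in a group ring [RS82]. A generic signal (1.1) is irreducible there, so this approach does not detect the solutions found below.

The closest result is due to Krein and Levin, see [Lev64] and [Law21, Lemmas 5 and 11]. There is an entire function $s$ of exponential type with $|s|=|\widehat f|$ on $\mathbb R$ and without zeros in the open upper half-plane. If $\inf_{\mathbb R}|\widehat f|>0$, this *spectral factor* has an absolutely convergent Fourier series. This gives one particular solution in $\mathcal M$. Lawton studied almost periodicity and continuity of spectral factors [Law21, Law22] and asked what can be said without the positive lower bound [Law21, Section 5]. Corollary 3.8 answers this, as regards absolute convergence, for almost every signal (1.1).

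We use several classical ideas. Zeros of exponential sums with independent frequencies are located by polygon inequalities [Mor73, AH80]. Almost periodic zero sets are studied in [FRR98], and spaces of planar polygons in [KM95]. Our construction ends with a Wiener–Hopf splitting. The difference between $N\le4$ and $N\ge5$ rests on Schwartz's argument for the failure of spectral synthesis on the sphere [Sch48].

**Organization of this paper.** Section 2 describes the zeros of $\widehat f$ by closed polygons and specifies the excluded null set. Section 3 classifies and counts the solutions. Section 4 treats splines, and Section 5 contains examples.

## 2 Trivial ambiguities and the zeros of the Fourier transform

Let $f$ be as in (1.1) with $N\ge3$, and let $\widehat f(\omega)=\sum_jc_je^{-i\omega T_j}$. A *solution* is a signal $g\in\mathcal M$ with $|\widehat g|=|\widehat f|$ on $\mathbb R$. The *trivial ambiguities* are generated by multiplication with unimodular constants, shifts, and $g\mapsto\overline{g(-\cdot)}$. The last operation replaces $\widehat g$ by $\widehat g^{\,*}$, where $U^*(\omega):=\overline{U(\bar\omega)}$. We assume $T_1=0$ and put $\mathbf T=(T_2,\dots,T_N)$.

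An index set $J$ is *heavy at* $y$ if $\sum_{j\in J}r_j(y)>\sum_{j\notin J}r_j(y)$. Let $D_j$ be the set of all $y$ at which $\{j\}$ is heavy. Since $\sum_{k\ne j}r_k/r_j$ is convex, $D_j$ is an open interval, possibly empty. The sets $D_1$ and $D_N$ are half-lines. The non-empty $D_j$ are ordered like their indices, and their closures are disjoint because $N\ge3$. Hence

$$\mathbb R\setminus\bigcup_jD_j=I_1\cup\dots\cup I_b,\qquad 1\le b\le N-1,$$

with disjoint compact intervals of positive length, which we call *bands*. The band between consecutive non-empty intervals $D_j$ and $D_k$ is *locked* if $\{j,k\}$ is heavy at each of its points. Condition (1.2) says that there is only one band and that it is not locked.

For $\phi=(\phi_2,\dots,\phi_N)\in\mathbb R^{N-1}$ and $\phi_1:=0$, define

$$F_\phi(\omega)=\sum_{j=1}^Nc_je^{-i\phi_j}e^{-i\omega T_j},\qquad \Sigma=\{(\phi,y)\in\mathbb R^{N-1}\times\mathbb R:F_\phi(iy)=0\}.$$

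Then $F_0=\widehat f$ and $F_{\phi+x\mathbf T}(\omega)=F_\phi(\omega+x)$. Each zero $x+iy$ of $F_\phi$ therefore has an *associated point* $(\phi+x\mathbf T,y)\in\Sigma$.

A point of $\Sigma$ describes a closed planar polygon with sides

$$u_j=r_j(y)e^{i\theta_j},\qquad\theta_j=\arg c_j-\phi_j.$$

Such a polygon exists precisely when $y$ lies in a band. The set $\Sigma$ is invariant under the lattice $2\pi\mathbb Z^{N-1}$ and compact modulo this lattice. We fix $H>1$ such that all bands lie in $(-H+1,H-1)$, and we put $\Sigma_0=\Sigma\cap\{y=0\}$.

At a point of $\Sigma_0$, let $w=\sum_jT_ju_j=iF_\phi'(0)$. We call the point *curved* if $w\ne0$ and the real numbers defined by $u_j/w=\alpha_j+i\beta_j$ satisfy

$$\alpha_1\cdots\alpha_N\ne0\qquad\text{and}\qquad\sum_j\beta_j^2/\alpha_j\ne0.\tag{2.1}$$

**Lemma 2.1.** *Almost all parameters $(\mathbf T,c)$ satisfy the following conditions.*

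- (G1) *$T_2,\dots,T_N$ are linearly independent over $\mathbb Q$.*
- (G2) *$\sum_j\pm|c_j|\ne0$ for every choice of signs.*
- (G3) *$\Sigma$ is a submanifold of dimension $N-2$. The set*
$$E=\{(\phi,y)\in\Sigma\setminus\Sigma_0:\ F_\phi'(iy)=0\ \text{ or }\ F_\phi(-iy)=0\}$$
*is a union of two, possibly empty, submanifolds of codimension two in $\Sigma$.*
- (G4) *If $N\le4$, all real zeros of all $F_\phi$ are simple.*
- (G5) *The curved points are dense in $\Sigma_0$.*

*Proof.* Conditions (G1) and (G2) clearly hold almost everywhere. The four maps

$$F_\phi(iy),\qquad (F_\phi(iy),F_\phi'(iy)),\qquad (F_\phi(iy),F_\phi(-iy))\ \ (y\neq0),\qquad (F_\phi(0),F_\phi'(0))$$

are linear and surjective as functions of $c$. By the parametric transversality theorem, for almost all $(\mathbf T,c)$, zero is a regular value of each of them as a function of the remaining variables. Their zero sets then have dimensions $N-2$, $N-4$, $N-4$, and $N-5$, where a negative dimension means that the set is empty. This proves (G3) and (G4).

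The set $\Sigma_0$ does not depend on $\mathbf T$. Fix $c$ with (G2) and a point of $\Sigma_0$. By (G2), its polygon is not contained in a line, so $\mathbf T\mapsto w$ is a real-linear map onto $\mathbb C$. Put $\vartheta=\arg w$. Since $\sum_j\alpha_j=0$, we have

$$\sum_j\frac{\beta_j^2}{\alpha_j}=\sum_j\frac{\alpha_j^2+\beta_j^2}{\alpha_j}=\frac1{|w|}\sum_j\frac{|c_j|}{\cos(\theta_j-\vartheta)}.$$

Combine the terms whose angles $\theta_j$ agree modulo $\pi$. The resulting terms have different poles in $\vartheta$, and their numerators do not all vanish, by (G2). So (2.1) fails for only finitely many directions $\vartheta$, and the point is curved for almost all $\mathbf T$.

Applying this to a countable dense subset of $\Sigma_0$ gives (G5) for almost all $\mathbf T$. The set of all $(\mathbf T,c)$ satisfying (G5) is semialgebraic, as one sees by using the $e^{-i\phi_j}$ as coordinates. Hence Fubini's theorem applies. ∎

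We call $f$ *generic* if (G1)–(G5) hold. These conditions depend only on $\mathbf T$ and the moduli $|c_j|$.

By (G2), the map $\phi\mapsto F_\phi(0)$ is a submersion at each point of $\Sigma_0$. Thus $\Sigma\cap\{y\ge0\}$ and $\Sigma\cap\{y\le0\}$ are manifolds with common boundary $\Sigma_0$. In particular, $\Sigma\setminus\Sigma_0$ has finitely many components up to lattice translations.

A *sign pattern* is a locally constant function $\sigma:\Sigma\setminus\Sigma_0\to\{\pm1\}$ that is invariant under $2\pi q\mathbb Z^{N-1}$ for some $q\in\mathbb N$. There are at most countably many sign patterns. We say that $\sigma$ has a *fold* at a point of $\Sigma_0$ if it takes different values on the two sides of $\Sigma_0$ near that point. A sign pattern is *admissible* if $N\le4$ or if it has no fold.

The sign of a non-real zero of $F_\phi$ is the value of $\sigma$ at its associated point. A solution $g$ *realizes* $\sigma$ if the zeros of $\widehat g$, with multiplicities, arise from those of $\widehat f$ by conjugating the zeros of sign $-1$.

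## 3 Phase retrieval for summable spike trains

Throughout this section, $f$ is generic. Let $\mathcal B(\mathbb R^n)$ be the Banach algebra of Fourier transforms of finite complex measures on $\mathbb R^n$, normed by the total variation of the measure. The following lemma decides whether folds can occur. Part (i) adapts the argument of [Sch48], and part (ii) is an estimate of Bernstein type.

**Lemma 3.1.** *Let $\eta$ be a smooth real function on a closed ball in $\mathbb R^n$ with centre $\phi_0$.*

(i) *Suppose that $\eta(\phi_0)=0$, that $d\eta(\phi_0)\ne0$, and that the Hessian of $\eta$ at $\phi_0$ is non-degenerate on some two-dimensional subspace of $\ker d\eta(\phi_0)$. Then $|\eta|$ does not agree near $\phi_0$ with a function in $\mathcal B(\mathbb R^n)$.*

(ii) *If $n\le2$ and $\chi$ is smooth with compact support in the open ball, then $\|\chi|\eta|\|_{\mathcal B}\le C\|\eta\|_{C^2}$ with $C$ independent of $\eta$.*

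*Proof.* (i) Restriction to affine subspaces preserves $\mathcal B$. We may therefore assume that $n=3$, that $\phi_0=0$, and that the level sets $\{\eta=s\}$ are locally graphs $(v,h(v,s))$, $v\in\mathbb R^2$, with $\det\partial_v^2h\ne0$. Let $\chi$ be smooth with small support near $v=0$ and with integral one. If $|\eta|=\widehat\mu$ near the origin, then for small $s$,

$$|s|=\int J(\xi,s)\,d\mu(\xi),\qquad J(\xi,s)=\int e^{-i(\xi_1v_1+\xi_2v_2+\xi_3h(v,s))}\chi(v)\,dv.$$

The derivative $\partial_sJ$ is $-i\xi_3$ times the Fourier transform of a smooth compactly supported density on a surface with non-zero Gaussian curvature. By stationary phase, this transform is $O(|\xi|^{-1})$, uniformly for small $s$, see [Ste93, Chapter VIII, §3]. Hence $\partial_sJ$ is bounded. Dominated convergence now makes $|s|$ differentiable at zero, a contradiction.

(ii) Let $\|\eta\|_{C^2}=1$. For an absolute constant $A$, the function $|\eta|+A|\phi|^2$ is Lipschitz and is the maximum of two convex functions. Its second derivatives are therefore measures of bounded mass on the support of $\chi$. So the gradient of $u=\chi|\eta|$ is bounded both in $L^\infty$ and in variation, which gives

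$$\|\nabla u(\cdot+h)-\nabla u\|_2^2\le C|h|.$$

By Plancherel's theorem, $\int_{R\le|\xi|\le2R}|\widehat u|^2\le CR^{-3}$. By the Cauchy–Schwarz inequality, $\int_{R\le|\xi|\le2R}|\widehat u|\le CR^{(n-3)/2}$. These bounds are summable over $R=1,2,4,\dots$, and $\widehat u$ is bounded on the unit ball. ∎

### 3.1 First step: The sign pattern of a solution

**Proposition 3.2.** *Every solution realizes an admissible sign pattern.*

*Proof.* Let $g=\sum_t\gamma_t\,\delta(\cdot-t)$ be a solution. Extend $T_2,\dots,T_N$ to a basis of $\mathbb R$ over $\mathbb Q$. Define a $\mathbb Q$-linear map $\nu:\mathbb R\to\mathbb R^{N-1}$ by $\nu(T_j)\cdot\phi=\phi_j$, and by $\nu(t)=t\mathbf T/|\mathbf T|^2$ on the other basis elements. Then $\nu(t)\cdot\mathbf T=t$ for all $t$. The functions

$$G_\phi(\omega)=\sum_t\gamma_te^{-i\nu(t)\cdot\phi}e^{-i\omega t}$$

are entire, depend continuously on $\phi$, and satisfy $G_0=\widehat g$ and $G_{\phi+x\mathbf T}=G_\phi(\cdot+x)$. Moreover,

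$$G_\phi G_\phi^*=F_\phi F_\phi^*=:P_\phi.\tag{3.1}$$

Indeed, this holds for $\phi=0$, and passing to a general $\phi$ multiplies the coefficient of $e^{-i\omega s}$ on both sides by $e^{-i\nu(s)\cdot\phi}$.

*Definition of the signs.* If $(\phi,y)\in\Sigma\setminus(\Sigma_0\cup E)$, then $iy$ is a simple zero of $P_\phi$. So exactly one of $G_\phi(iy)$ and $G_\phi^*(iy)$ vanishes. Put $\sigma(\phi,y)=1$ in the first case and $\sigma(\phi,y)=-1$ in the second. Both conditions are closed, so $\sigma$ is locally constant. Since $E$ has codimension two, it does not disconnect any connected open subset of $\Sigma\setminus\Sigma_0$. Hence $\sigma$ extends to a locally constant function on $\Sigma\setminus\Sigma_0$.

The set of $\phi$ for which some zero of $F_\phi$ has its associated point in $\Sigma_0\cup E$ is null, being covered by smooth images of manifolds of dimension at most $N-2$. For all other $\phi$, equation (3.1) shows that the zeros of $G_\phi$ arise from those of $F_\phi$ by conjugating the zeros of sign $-1$. By Hurwitz's theorem and the local constancy of $\sigma$, this description extends to every $\phi$, including $\phi=0$.

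*Periodicity.* Choose a lattice-invariant set $X\subset\Sigma\setminus(\Sigma_0\cup E)$ that is finite modulo the lattice and meets every component of $\Sigma\setminus\Sigma_0$. On $X$, the values $|P_\phi'(iy)|$ have a positive lower bound, while the derivatives of $G_\phi$ and $G_\phi^*$ at $iy$ are bounded. By the product rule, there is a $\kappa>0$ such that at each point of $X$ either $G_\phi(iy)=0$ or $|G_\phi(iy)|\ge\kappa$.

The sequences $(\gamma_te^{-2\pi i\nu(t)\cdot k})_t$, $k\in\mathbb Z^{N-1}$, form a totally bounded subset of $\ell^1$. If those for $k$ and $l$ are sufficiently close, then

$$|G_{\phi+2\pi k}(iy)-G_{\phi+2\pi l}(iy)|<\kappa\qquad(\phi\in\mathbb R^{N-1},\ |y|\le H).$$

The translates of $\sigma$ by $2\pi k$ and $2\pi l$ then agree on $X$, and hence everywhere. So $\sigma$ has only finitely many lattice translates. Its stabilizer has finite index and contains some $2\pi q\mathbb Z^{N-1}$.

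*Absence of folds for $N\ge5$.* The fold points form an open subset of $\Sigma_0$. If this subset is not empty, it contains a curved point $(\phi_0,0)$ by (G5). Take a small circle around $0$ that encloses no zero of $F_{\phi_0}$ other than the simple zero $0$. For $\phi$ near $\phi_0$, the function $F_\phi$ has exactly one zero $\zeta(\phi)$ inside the circle, and this zero depends smoothly on $\phi$. Put $\eta=\operatorname{Im}\zeta$.

Because of the fold, the only zero of $G_\phi$ inside the circle has imaginary part $\varepsilon|\eta(\phi)|$ with a fixed sign $\varepsilon$. By (3.1), this zero equals

$$\frac1{2\pi i}\oint\omega\,\frac{G_\phi'(\omega)G_\phi^*(\omega)}{P_\phi(\omega)}\,d\omega.$$

As a function of $\phi$, the numerator is bounded in $\mathcal B$, uniformly on the circle. The denominator is smooth and does not vanish near $\phi_0$. After multiplication by a cut-off function, the integral therefore lies in $\mathcal B$. So $|\eta|$ agrees near $\phi_0$ with a function in $\mathcal B$.

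It remains to check the assumptions of Lemma 3.1(i). Write tangent vectors as $v\in\mathbb R^N$ with $v_1=0$. Differentiating $F_\phi(\zeta(\phi))=0$ at $\phi_0$ gives $d\zeta(v)=-\sum_j(\alpha_j+i\beta_j)v_j$. This map is onto $\mathbb C$ by (G2). Hence $d\eta\ne0$, and $V=\ker d\zeta$ has dimension $N-3\ge2$. A second differentiation gives

$$d^2\eta(v,v)=\sum_j\alpha_jv_j^2\qquad(v\in V).$$

Let $v\in V$ lie in the radical of this form, and let $\mathbf 1=(1,\dots,1)$. Since $\alpha\cdot v=0$, the vector $(\alpha_jv_j)_j$ is orthogonal to $V\oplus\mathbb R\mathbf 1=\{\alpha,\beta\}^\perp$. Thus $v_j=s+t\beta_j/\alpha_j$ for some $s,t\in\mathbb R$. From $0=\beta\cdot v=t\sum_j\beta_j^2/\alpha_j$ and (2.1) we get $t=0$, and then $v_1=0$ gives $v=0$.

So the form is non-degenerate on $V$, and hence on some plane in $V$. This contradicts Lemma 3.1(i). ∎

### 3.2 Second step: Construction of the solutions

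**Proposition 3.3.** *Let $\sigma$ be an admissible sign pattern invariant under $2\pi q\mathbb Z^{N-1}$, and put $\lambda_n=n\cdot\mathbf T/q$ for $n\in\mathbb Z^{N-1}$. Then $\sigma$ is realized by a solution*

$$g=\sum_{0\le\lambda_n\le T_N}\gamma_n\,\delta(\cdot-\lambda_n).$$

*If $\sigma$ has no fold, then $\sum_n|\gamma_n|e^{\varepsilon|n|}<\infty$ for some $\varepsilon>0$.*

*Proof.* Compactness of the torus and Hurwitz's theorem give two facts, both uniform in $\phi$:

- Each closed vertical strip of width one contains at most $K$ zeros of $F_\phi$, counted with multiplicity.
- For each $\rho>0$, the modulus $|F_\phi(\omega)|$ has a positive lower bound at the points with $|\operatorname{Im}\omega|\le H$ that have distance at least $\rho$ from all zeros of $F_\phi$.

Put $\tau(\omega)=\tanh(\omega/(2H))$. In the strip $|\operatorname{Im}\omega|\le2H$, this function has no poles and only the simple zero $0$. It maps the upper half of the strip into the upper half-plane. Hence $\psi(\zeta)=\operatorname{Log}\tau(iH-\zeta)$ is holomorphic for $|\operatorname{Im}\zeta|<H$. As $\operatorname{Re}\zeta\to\pm\infty$, it approaches a constant at the rate $e^{-|\operatorname{Re}\zeta|/H}$.

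Let $Z(\phi)$ be the multiset of zeros of $F_\phi$ with sign $-1$, and define the $2\pi q\mathbb Z^{N-1}$-periodic function

$$\Lambda(\phi)=\sum_{\zeta\in Z(\phi)}\big(\psi(\bar\zeta)-\psi(\zeta)\big).$$

*Regularity of $\Lambda$.* We show that $\Lambda$ has an absolutely convergent Fourier series, and that it is real-analytic if $\sigma$ has no fold.

By compactness, there is a $\delta\in(0,1)$ such that two points of $\Sigma\setminus\Sigma_0$ at distance less than $\delta$ have the same sign if they lie on the same side of $y=0$. If there is no fold, the last restriction can be dropped. If $N\le4$, then by (G4) we may also assume that every zero of $F_\phi$ with $|\operatorname{Im}\zeta|\le\delta$ is simple and has distance at least $\delta$ from the other zeros.

Fix $\phi_0$, and choose $\rho>0$ with $2K\rho(1+|\mathbf T|)<\delta/2$. Consider the union of the open discs of radius $\rho$ around the zeros of $F_{\phi_0}$. Each component $\Omega$ consists of at most $K$ discs and has diameter at most $2K\rho$. There is a ball $U\subset\mathbb C^{N-1}$ around $\phi_0$, of radius less than $\delta/4$, such that $|F_\phi|$ is uniformly bounded below outside these components for $\phi\in U$ and $|\operatorname{Im}\omega|\le H$.

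For real $\phi\in U$, split $\Lambda=\sum_\Omega\Lambda_\Omega$ according to the location of the zeros. The numbers $e_\Omega=\exp(-\operatorname{dist}(0,\Omega)/H)$ are summable.

Case 1: $\sigma$ has no fold, or $\Omega$ does not meet $\mathbb R$. Then all non-real zeros in $\Omega$ have one sign, which is independent of $\phi$. So $\Lambda_\Omega$ either vanishes or is the sum of $\psi(\bar\zeta)-\psi(\zeta)$ over all zeros in $\Omega$, since real zeros contribute nothing. We may subtract the relevant limiting constant from $\psi$. The formula

$$\sum_{\zeta\in\Omega}\psi(\zeta)=\frac1{2\pi i}\int_{\partial\Omega}\psi(\omega)\frac{F_\phi'(\omega)}{F_\phi(\omega)}\,d\omega$$

and its analogue for $F_\phi^*$ on the mirror image of $\Omega$ then extend $\Lambda_\Omega$ holomorphically to $U$, with $|\Lambda_\Omega|\le Ce_\Omega$. The sum of all these contributions is analytic.

Case 2: $\sigma$ has a fold, and $\Omega$ meets $\mathbb R$. Then $N\le4$, and $\Omega$ is a disc containing one simple zero $\zeta(\phi)$, which is holomorphic on $U$. On a smaller ball, its derivatives are bounded independently of $\Omega$. For real $\phi$, put $\eta=\operatorname{Im}\zeta$. Then

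$$\psi(\bar\zeta)-\psi(\zeta)=\eta\,\kappa_\Omega,\qquad\kappa_\Omega=-i\int_{-1}^1\psi'(\operatorname{Re}\zeta+is\eta)\,ds,$$

and each derivative of $\kappa_\Omega$, including $\kappa_\Omega$ itself, is $O(e_\Omega)$. The sign of the zero depends only on the sign of $\eta$. Thus $\Lambda_\Omega$ is $\kappa_\Omega$ times one of $0$, $\eta$, $(\eta\pm|\eta|)/2$.

Since $\zeta(\phi+x\mathbf T)=\zeta(\phi)-x$, the function $\eta$ depends on only $N-2\le2$ linear coordinates. By Lemma 3.1(ii), $\Lambda_\Omega$ agrees on a fixed neighbourhood of $\phi_0$ with a function of $\mathcal B$-norm $O(e_\Omega)$.

Without folds, only Case 1 occurs, so $\Lambda$ is real-analytic. In general, $\Lambda$ agrees locally with functions in $\mathcal B$. For a smooth cut-off $\chi$ of small support, the Fourier transform of $\chi\Lambda$ is then a Schwartz function convolved with a finite measure, and so it is summable on every lattice. A partition of unity on the torus gives

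$$\Lambda(\phi)=\sum_na_ne^{-in\cdot\phi/q},\qquad\sum_n|a_n|<\infty.\tag{3.2}$$

*Conjugating the zeros.* The product

$$B(\omega)=\prod_{\zeta\in Z(0)}\frac{\tau(\omega-\bar\zeta)}{\tau(\omega-\zeta)}$$

converges to a meromorphic function on $|\operatorname{Im}\omega|<H+1$. It satisfies $BB^*=1$ and $B(x+iH)=e^{\Lambda(x\mathbf T)}$. Split (3.2) into

$$p(\omega)=\sum_{\lambda_n>0}a_ne^{-i\lambda_n(\omega-iH)},\qquad p_0(\omega)=\sum_{\lambda_n\le0}a_ne^{-i\lambda_n(\omega-iH)}.$$

These functions are bounded and continuous for $\operatorname{Im}\omega\le H$ and $\operatorname{Im}\omega\ge H$, respectively, and holomorphic in the interiors. Define

$$W=\begin{cases}\exp(p_0+p^*)&\operatorname{Im}\omega\ge H,\\ B\exp(p^*-p)&|\operatorname{Im}\omega|\le H,\\ \exp(-p_0^*-p)&\operatorname{Im}\omega\le-H.\end{cases}$$

The definitions agree on the common lines, so $W$ is meromorphic by Morera's theorem. We have $|W|=1$ on $\mathbb R$, and $\Gamma=\widehat f\,W$ is an entire function with the zeros prescribed by $\sigma$.

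Each unit interval contains a point $x$ at distance at least $1/(2K+2)$ from the real parts of all zeros of $\widehat f$. On the corresponding segments $x+i[-H,H]$, the product $B$ is uniformly bounded. By the maximum principle, $\Gamma$ is bounded for $|\operatorname{Im}\omega|\le H$. Together with the definition of $W$, this gives

$$|\Gamma(x+iy)|\le C\max\{1,e^{yT_N}\}\qquad(x,y\in\mathbb R).\tag{3.3}$$

Absolutely convergent exponential series form a Banach algebra. The first line in the definition of $W$ therefore yields an absolutely convergent expansion

$$\Gamma(x+iH)=\sum_n\gamma_ne^{-i\lambda_n(x+iH)}.$$

The $\lambda_n$ are distinct by (G1). By Cauchy's theorem and (3.3), for every real $y$,

$$\gamma_n=\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\Gamma(x+iy)e^{i\lambda_n(x+iy)}\,dx.$$

Letting $y\to\pm\infty$ shows that $\gamma_n=0$ unless $0\le\lambda_n\le T_N$. Hence $\Gamma=\widehat g$ with $g\in\mathcal M$ of the required form.

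If $\sigma$ has no fold, the $a_n$ decay exponentially. The expansion can then be carried out in the Banach algebra with weight $e^{\varepsilon|n|}$, which proves the last assertion. ∎

**Theorem 3.4.** *Let $f$ be generic. Its solutions in $\mathcal M$, modulo shifts and unimodular factors, correspond bijectively to the admissible sign patterns. Conjugated reflection corresponds to $\sigma\mapsto-\sigma$.*

*Proof.* If two solutions realize the same pattern, Hadamard's theorem shows that their transforms differ by a factor $e^{\alpha+\beta\omega}$. This factor is unimodular on $\mathbb R$, so the solutions differ by a shift and a unimodular constant.

Two different sign patterns differ on a non-empty open set $O\subset\Sigma\setminus(\Sigma_0\cup E)$ that is invariant under some $2\pi q\mathbb Z^{N-1}$. By (G1) and Kronecker's theorem, $\mathbb R\mathbf T$ is dense modulo this lattice. By Hurwitz's theorem, some zero of $\widehat f$ has its associated point in $O$. It is a simple zero of $\widehat f\,\widehat f^{\,*}$ and belongs to exactly one of the two prescribed zero sets. So no solution realizes two different patterns.

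The bijection now follows from Propositions 3.2 and 3.3. Passing from $\widehat g$ to $\widehat g^{\,*}$ conjugates all zeros and thus reverses all signs. ∎

### 3.3 Third step: Counting the solutions

For a band $I$, let $\Sigma_I=\Sigma\cap\{y\in I\}$. This set is open and closed in $\Sigma$.

**Lemma 3.5.** *If $I$ is not locked, then $\Sigma_I$ is connected.*

*Proof.* Let $I=[y_1,y_2]$ lie between $D_j$ and $D_k$. We first work modulo the lattice and show that the projection $(\phi,y)\mapsto y$ is an open map to $I$.

At a polygon that is not contained in a line, this follows from the implicit function theorem. A polygon contained in a line consists of two groups of sides with opposite directions. After a small change of $y$ within $I$, their total lengths may differ slightly. In that case the longer group has at least two sides, because no single index is heavy. Bending this group slightly closes the polygon again. This proves openness.

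Each component of the quotient is open and compact, so it projects onto $I$. Over $y_1$ there is only one polygon, in which all other sides are opposite to $u_j$. Thus the quotient is connected. It remains to join all lifts of this polygon within $\Sigma_I$. The vectors $2\pi e_l$, $l\ne j$, generate $2\pi\mathbb Z^N$ modulo a common rotation of all sides. So it suffices to find, for each $l\ne j$, a loop along which $\theta_l$ changes by $-2\pi$ and all other angles return to their initial values.

Put $R=\sum_{i\ne j,l}r_i$. At $y_1$ we have $r_j+r_l>R$. This inequality fails somewhere in $I$: at $y_2$ if $l\ne k$, and by assumption if $l=k$. Let $y_*$ be the first point of $I$ with $r_j+r_l=R$. On $[y_1,y_*]$, the lengths $r_j,r_l,R$ satisfy the triangle inequalities. Hence there are continuous angles $\alpha(y)\in[0,\pi]$ and $\beta(y)\in[\pi,2\pi]$ with

$$r_j+r_le^{i\alpha}+Re^{i\beta}=0.$$

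Set $\theta_j=0$, $\theta_l=\alpha$, and $\theta_i=\beta$ for all other $i$. As $y$ runs from $y_1$ to $y_*$, the pair $(\alpha,\beta)$ moves from $(\pi,\pi)$ to $(0,\pi)$. Return to $y_1$ along the reflected triangles $(-\alpha,2\pi-\beta)$. The path ends at $(-\pi,\pi)$, as required. ∎

**Theorem 3.6.** *Let $f$ be a generic signal (1.1) with $N\ge3$ spikes and $b$ bands. Up to trivial ambiguities, the number of $g\in\mathcal M$ with $|\widehat g|=|\widehat f|$ is*

(i) *countably infinite if some band is locked, which is always the case for $N=3$;*

(ii) *countably infinite if $N=4$ and $\max_j|c_j|<\frac12\sum_j|c_j|$;*

(iii) *exactly $2^{b-1}$ in all other cases.*

*Proof.* By Theorem 3.4, we have to count the admissible patterns up to sign. There are at most countably many.

(i) If $\{j,k\}$ is heavy at $y$, the sides $u_j$ and $u_k$ of a closed polygon cannot have the same direction. So if $I$ is locked, the function

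$$\ell=\Big\lfloor\frac{\theta_k-\theta_j}{2\pi}\Big\rfloor$$

is locally constant on $\Sigma_I$. By lattice invariance of $\Sigma_I$, it takes all integer values. For $q\ge2$, put $\sigma=-1$ at the points of $\Sigma_I$ where $q$ divides $\ell$, and $\sigma=1$ elsewhere. This gives infinitely many patterns without folds.

Now let $N=3$, and let $l$ be the index different from $j$ and $k$. On $I$ we have $r_l\le r_j+r_k$, with strict inequality at both ends. At a point of equality, the derivative of $r_l-r_j-r_k$ would also vanish. The degenerate triangle would then give a multiple zero of some $F_\phi$, contrary to (G3) and (G4). So every band is locked.

(ii) Here $0$ is an interior point of a band $I$. The function $e^{-yT_2}(r_3+r_4-r_1-r_2)$ is increasing, and it does not vanish at $0$ by (G2). Hence $\{3,4\}$ is heavy for all $y>0$, or $\{1,2\}$ is heavy for all $y<0$. The construction in (i) applies to $\Sigma_I\cap\{y>0\}$ or to $\Sigma_I\cap\{y<0\}$, respectively. The resulting patterns are admissible because $N=4$.

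(iii) In the remaining cases, $N\ge5$ or $\Sigma_0$ is empty. So admissible patterns have no folds and extend to locally constant functions on $\Sigma$. By Lemma 3.5, $\Sigma$ has exactly $b$ components, each of them lattice-invariant. This gives $2^b$ patterns. ∎

Together with Lemma 2.1, this proves the uniqueness criteria stated in the introduction.

**Corollary 3.7.** *Let $f$ be generic, and suppose that (1.2) fails. Then there are a solution $g$ that is not a trivial variant of $f$, constants $c,C>0$, and signals $g_L$ with at most $L$ spikes in $[T_1,T_N]$ such that*

$$\sup_{\omega\in\mathbb R}\big||\widehat g_L(\omega)|-|\widehat f(\omega)|\big|\le\|g_L-g\|\le C\exp\big(-cL^{1/(N-2)}\big)\qquad(L\in\mathbb N).$$

*Proof.* Either $b\ge2$ or the only band is locked. In both cases there is a non-constant pattern without folds. Let $g$ be the solution from Proposition 3.3. It has at most $(q+1)(2R+1)^{N-2}$ spikes with $|n|\le R$, and the other spikes have total mass $O(e^{-\varepsilon R})$. Truncate with $R$ proportional to $L^{1/(N-2)}$. ∎

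**Corollary 3.8.** *Let $f$ be generic. The spectral factor of $|\widehat f|^2$ is an absolutely convergent exponential series if and only if $N\le4$ or $\inf_{\mathbb R}|\widehat f|>0$.*

*Proof.* By Bohr's theorem [Law21, Lemma 9], an almost periodic function of exponential type has bounded spectrum. The question is therefore whether some solution in $\mathcal M$ realizes the pattern $\sigma=-\operatorname{sgn}y$. This pattern has a fold at every point of $\Sigma_0$. By Theorem 3.4 and its proof, it is realized exactly when $N\le4$ or $\Sigma_0=\emptyset$. By Kronecker's theorem, $\Sigma_0=\emptyset$ means that $\inf_{\mathbb R}|\widehat f|>0$. ∎

**Remark 3.9.** 1. Every non-trivial solution has infinitely many spikes. Indeed, a finite solution $g$ and the signal $f$ lie in a common ring of Laurent polynomials in which $f=c_1+\sum_{j\ge2}c_jX_j^q$ for some $q$. This polynomial is irreducible for $N\ge3$ by Eisenstein's criterion. As in [RS82], unique factorization makes $g$ a trivial variant of $f$.

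2. The class $\mathcal M$ also governs recovery in the presence of a diffuse background. Let $\mu$ and $\mu'$ be compactly supported complex measures with $|\widehat\mu|=|\widehat{\mu'}|$, and let $f$ be the atomic part of $\mu$. Comparing the atomic parts of the two autocorrelations shows that the atomic part of $\mu'$ is a solution. Whenever Theorem 3.6 gives uniqueness, the spikes are therefore determined regardless of the non-atomic parts.

## 4 Spline functions with countably many knots

Let $m\ge1$, and let

$$f=\sum_{j=1}^Nc_j^{(m)}B_{j,m}\tag{4.1}$$

be a complex combination of B-splines of order $m$ with knots $T_1<\dots<T_{N+m}$. As in [BP17], we pass to the distributional derivative $f^{(m)}=\sum_{j=1}^{N+m}c_j^{(0)}\delta(\cdot-T_j)$. We compare $f$ with the class $\mathcal S_m$ of all compactly supported integrable functions $g$ with $g^{(m)}\in\mathcal M$.

The derivatives of splines satisfy $m$ moment conditions and form a null set among all spike trains. Their genericity therefore needs a separate argument.

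**Theorem 4.1.** *Let $N>m$. For almost every spline (4.1), the derivative $f^{(m)}$ is generic. Up to trivial ambiguities, the number of $g\in\mathcal S_m$ with $|\widehat g|=|\widehat f|$ is then given by Theorem 3.6, applied to the $N+m$ spikes of $f^{(m)}$.*

*Proof.* Fix the knots. The map $c^{(m)}\mapsto c^{(0)}$ is a linear isomorphism onto the space of vectors with $\sum_jc_j^{(0)}T_j^k=0$ for $0\le k<m$. By the properties of divided differences, these are exactly the vectors

$$c_j^{(0)}=\frac{Q(T_j)}{\prod_{k\ne j}(T_j-T_k)},\qquad Q\in\mathbb C[t],\ \deg Q\le N-1.$$

The real polynomials of degree $2N-2$ that are positive on $\mathbb R$ form an open set, and each of them has the form $|Q|^2$. Since $N+m\le2N-1$, the image of the real polynomial map $Q\mapsto(|Q(T_j)|^2)_j$ has interior points. This map is therefore a submersion almost everywhere, so preimages of null sets are null. Genericity depends only on the knots and the moduli $|c_j^{(0)}|$. The first assertion thus follows from Lemma 2.1 and Fubini's theorem.

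If $g_0\in\mathcal M$ satisfies $|\widehat g_0(\omega)|=|\omega|^m|\widehat f(\omega)|$, then its first $m$ moments vanish. So $g_0=g^{(m)}$ for exactly one $g\in\mathcal S_m$. Differentiation is therefore a bijection between the two solution sets, and it respects trivial ambiguities. ∎

## 5 Examples

**Example 5.1.** Let $N\ge5$, and suppose that

$$\max_{1<j<N}|c_j|<\min\{|c_1|,|c_N|\},\qquad|c_1|+|c_N|<\sum_{1<j<N}|c_j|.$$

For $1<j<N$, we have $r_j<r_1$ if $y\le0$ and $r_j<r_N$ if $y\ge0$. The second condition in (1.2) holds at $y=0$. So almost every signal in this non-empty open set is unique in $\mathcal M$ up to trivial ambiguities.

In contrast, if an interior coefficient exceeds the sum of all others in modulus, then $b\ge2$. On this open set, uniqueness fails almost everywhere.

**Example 5.2.** Every power of two occurs. Let $N=4b+1$ and $T_j=j-1$. Put $|c_j|=e^{-h(T_j)}$, where $h$ is continuous with slope $3\ell$ on $[4\ell-4,4\ell]$ for $\ell=1,\dots,b$.

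If $T_j$ is not divisible by four, then $r_{j-1}+r_{j+1}\ge2r_j$, so $\{j\}$ is never heavy. The index with $T_j=4\ell$ is heavy at $y=3\ell+3/2$, because $2\sum_{k\ge1}e^{-3k/2}<1$. Hence there are $b$ bands. At $y=3\ell$, the largest weight occurs five times, so the $\ell$th band is not locked. These properties persist under small perturbations. Almost every nearby signal therefore has exactly $2^{b-1}$ solutions up to trivial ambiguities.

**Example 5.3.** Consider the signal with 15 spikes in [BP17, Table 1], which is reconstructed there with high accuracy. At $y=0.09$, the normalized weights $e^{-yT_{14}}r_k(y)$ have the following upper bounds.

| $k$ | 15 | 13 | 12 | 11 | 10 | $1,\dots,9$ together |
|---|---|---|---|---|---|---|
| bound | 2.02 | 1.80 | 0.40 | 0.24 | 0.10 | 0.06 |

These bounds add up to $4.62$, whereas $|c_{14}|>4.81$. So $D_{14}$ is not empty.

The band between $D_{14}$ and $D_{15}$ is locked, since $r_{14}>\sum_{k<14}r_k$ holds at its lower end and persists as $y$ grows. Almost every signal close to this one thus shares its Fourier intensity with infinitely many essentially different summable spike trains, and Corollary 3.7 applies to it.
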